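\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath, amssymb, amsfonts}

\newtheorem{coro}{Corollary}
\newtheorem{Example}{Example}
\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{thm}{Theorem}

\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vs}{{\boldsymbol{\sigma}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}

\title{\LARGE \bf On a dimension-free Jordan decomposition\\ for polynomials of fixed degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two standard constructions of mixed monotone decomposition functions, from Jacobian bounds and from the Jordan decomposition, both write a function as a sum of two parts that are monotone with respect to opposite orthants. We ask how conservative such sums must be when all orthants may be used. We show that a polynomial of degree $d$ on a box is a sum of orthant-monotone functions that overestimates the length of its range by a factor of at most $5.03^d$, whatever the number of variables. Exponential growth in $d$ is unavoidable, and no bounded number of orthants gives a dimension-free factor, even for quadratics. The bound follows from a theorem on functions that extend holomorphically from $[-1,1]^n$ to the polydisc of radius $1+\sqrt2$. That theorem allows additional monotone inputs, and with such inputs its radius is optimal. The results concern existence and do not give an efficient algorithm.
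\end{abstract}

\section{Introduction}

A function of several variables is sign-stable if it is increasing in some of its variables and decreasing in the others. Its range over a box can then be read from two opposite vertices. Mixed monotonicity extends this convenience to other functions by means of a decomposition function, and is used for reachability analysis and for computing finite abstractions \cite{CA}. The price is that the range is in general overestimated.

Yang, Mickelin and Ozay \cite{YMO} gave two ways to construct decomposition functions. One adds a linear offset that makes the function sign-stable. The other uses the Jordan decomposition of a function of bounded variation. They noted that both can be conservative, and that generality is lost by insisting on a sum of an increasing and a decreasing part. Later work produced tight decomposition functions, defined by optimizing over the box \cite{YO}, \cite{ADC}, as well as refined linear offsets \cite{KY} and polynomial decomposition functions \cite{Tahir}. Sums remain attractive because each summand is only evaluated at two vertices. Fingerhut, Koller and Althoff \cite{FKA} use them as a neural network architecture. They show that the smallest enclosure obtainable from an increasing and a decreasing part has width equal to the variation along increasing chains.

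Each of the two constructions in \cite{YMO} uses one pair of opposite orthants, although $\R^n$ has $2^n$ orthants. This raises a question that, to our knowledge, has not been considered. If a function may be written as a sum of arbitrary sign-stable functions, does the conservatism still have to grow with the dimension?

This paper makes two contributions. First, we show that the answer is no for polynomials of fixed degree. More generally, a function on $[-1,1]^n$ with a holomorphic extension to the closed polydisc of radius $1+\sqrt2$ is an average of sign-stable functions whose values stay within the range of the real part of the extension. For radii larger than $3$, Lipschitz constants are also preserved up to a dimension-free factor. Second, we show that the restrictions are needed. The factor must grow exponentially with the degree, and the radius cannot be taken close to $1$. The range statement fails below $1+\sqrt2$ once monotone inputs are allowed. The number of orthants cannot stay bounded, although polynomially many suffice.

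The closest classical result is Bohr's theorem \cite{Bohr}, which bounds the sum of the moduli of the Taylor coefficients of a function by its maximum modulus on the disc of radius $3$. Monomials are sign-stable on $[0,1]^n$, so this is a bound for one particular sum of sign-stable functions. In $n$ variables, the radius needed for Bohr's inequality has order $\sqrt{n/\log n}$ \cite{DFOOS}. Allowing general sign-stable summands brings it down to a constant.

\section{Preliminaries}

Vectors are written in boldface, $\|\cdot\|$ is the maximum norm, and inequalities between vectors hold componentwise. We write $Q_n=[-1,1]^n$, $D_R^n=\{\vz\in\mathbb{C}^n:\|\vz\|\le R\}$, $a_+=\max(a,0)$, $a_-=(-a)_+$ and $\osc f=\sup f-\inf f$. A box is a compact set $X=[\underline{\vx},\overline{\vx}]$ with nonempty interior. Degree means total degree. Vector-valued functions are treated one component at a time.

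\begin{defn} (Decomposition Function \cite{YMO})
A \emph{decomposition function} of $f:X\to\R$ is a function $g:X\times X\to\R$ that is nondecreasing in its first argument, nonincreasing in its second, and satisfies $g(\vx,\vx)=f(\vx)$.
\end{defn}

Such a $g$ gives the enclosure $f(X)\subseteq[g(\underline{\vx},\overline{\vx}),g(\overline{\vx},\underline{\vx})]$, see \cite{CA}. The enclosure is tight when its width is $\osc f$.

\begin{defn} (Sign-Stable Function)
Let $\vs\in\{-1,1\}^n$. A function $h$ of $n$ variables is \emph{$\vs$-monotone} if $\sigma_ih$ is nondecreasing in $x_i$ for each $i$. It is \emph{sign-stable} if it is $\vs$-monotone for some $\vs$, which we call its orthant. No continuity is required.
\end{defn}

\begin{defn} (Splitting)
A \emph{splitting} of $f:X\to\R$ is a finite sum $f=\sum_jh_j$ of sign-stable functions on $X$. Its \emph{width} is $\sum_j\osc h_j$. The infimum of the widths of all splittings of $f$ is denoted by $W(f)$.
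\end{defn}

\begin{prop}\label{prop:g}
Let $f=\sum_jh_j$ be a splitting with orthants $\vs_j$. Let $\vv_{\vs}(\vx,\vy)$ have $i$th component $x_i$ if $\sigma_i=1$ and $y_i$ otherwise. Then
\begin{align}\label{eq:g}
g(\vx,\vy)=\sum\nolimits_j h_j\big(\vv_{\vs_j}(\vx,\vy)\big)
\end{align}
is a decomposition function of $f$, and its enclosure of $f(X)$ has the width of the splitting.
\end{prop}

\begin{proof}
The $j$th term is nondecreasing in $\vx$, nonincreasing in $\vy$, and equal to $h_j$ on the diagonal. It equals $\max h_j$ at $(\overline{\vx},\underline{\vx})$ and $\min h_j$ at $(\underline{\vx},\overline{\vx})$.
\end{proof}

\begin{rem}\label{rem:two}
The Jordan construction $f^+(\vx)+f^-(\vy)$ has the form \eqref{eq:g}. So does the Jacobian construction $f(\vv_\vs(\vx,\vy))+\sum_ic_i(x_i-y_i)$ of \cite[Theorem 2]{YMO}. It comes from $f=(f+\ell)-\ell$, where $\ell(\vx)=\sum_i\sigma_ic_ix_i$ and the $c_i\ge0$ make $f+\ell$ $\vs$-monotone.
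\end{rem}

Our sufficient condition is stated in terms of the following notion. The variables $\vu$ stand for inputs that enter monotonically, and they may be absent.

\begin{defn} ($R$-Extension)
Let $R>1$ and let $U\subset\R^k$ be a box, $k\ge0$. An \emph{$R$-extension} of $f:Q_n\times U\to\R$ \emph{with bounds $m\le M$} is a function $F:D_R^n\times U\to\mathbb{C}$ such that
\begin{enumerate}
\item[1.] each $F(\cdot,\vu)$ is continuous on $D^n_R$ and holomorphic in its interior;
\item[2.] $\re F=f$ on $Q_n\times U$, and $m\le\re F\le M$ everywhere;
\item[3.] $\re F(\vz,\cdot)$ is nondecreasing for each $\vz\in D_R^n$.
\end{enumerate}
\end{defn}

Polynomials have such extensions by the Bernstein--Walsh inequality for the cube \cite{Siciak}. A short proof is recalled in the Appendix.

\begin{prop}\label{prop:BW}
If $p$ is a complex polynomial of degree at most $d$ and $|p|\le1$ on $Q_n$, then $|p|\le(R+\sqrt{R^2+1})^d$ on $D_R^n$.
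\end{prop}

\section{Main Results}

We first reduce the problem to one variable. We then prove the dimension-free bounds, and finally examine their hypotheses.

\subsection{Decomposing One Variable at a Time}

It is tempting to apply the Jordan decomposition in $x_1$, then to each part in $x_2$, and so on. This fails because the Jordan parts of a function do not depend monotonically on that function, so the second step destroys what the first achieved. The remedy is to write the function as an average of other data, and to ask for monotone dependence on those data.

\begin{defn} (Order-Preserving Jordan Pair)
Let $Y$ be a compact metric space and $C(Y)$ the space of continuous real functions on $Y$. For $x\in[-1,1]$, let $T_x:C(Y)\to\R$ be integration against a probability measure. An \emph{order-preserving Jordan pair} for $T$ consists of maps $P_x^\pm:C(Y)\to\R$, not necessarily linear, such that
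\begin{enumerate}
\item[J1.] $P_x^++P_x^-=2T_x$;
\item[J2.] $P_x^+\phi$ is nondecreasing and $P_x^-\phi$ is nonincreasing in $x$;
\item[J3.] $\phi\le\phi'$ implies $P_x^\pm\phi\le P_x^\pm\phi'$;
\item[J4.] $P_x^\pm0=0$ and $P_x^\pm(\phi+a)=P_x^\pm\phi+a$ for $a\in\R$.
\end{enumerate}
\end{defn}

\begin{lem}\label{lem:tensor}
Given such a pair and $\Phi\in C(Y^n)$, put
\begin{align}\label{eq:fs}
f_\vs(\vx)=P_{x_n}^{\sigma_n}\cdots P_{x_1}^{\sigma_1}\Phi,
\end{align}
where the operator with index $i$ acts on the $i$th variable of $\Phi$. Then $f_\vs$ is $\vs$-monotone, takes values in $[\min\Phi,\max\Phi]$, and is nondecreasing in $\Phi$. Moreover,
\begin{align}
2^{-n}\sum\nolimits_\vs f_\vs(\vx)=T_{x_n}\cdots T_{x_1}\Phi.
\end{align}
\end{lem}

\begin{proof}
By J3 and J4, each $P_x^\pm$ is $1$-Lipschitz for the supremum norm. Hence each step in \eqref{eq:fs} gives a continuous function of the remaining variables, and $f_\vs$ is well defined. The same two properties give the range and the monotonicity in $\Phi$.

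By J2, increasing $\sigma_ix_i$ cannot decrease the result of the $i$th step at any value of the remaining variables. By J3, the later steps preserve this inequality. So $f_\vs$ is $\vs$-monotone.

Finally, average over $\sigma_n$. By J1 the outermost operator becomes $T_{x_n}$. It is linear, so the average over $\sigma_{n-1}$ passes through it and produces $T_{x_{n-1}}$. Continue down to $\sigma_1$.
\end{proof}

The monotonicity argument is the one used when an array is sorted along one axis after another \cite{DGLRRS}. Averaging two nonlinear operations to obtain a linear one is familiar from random-turn games \cite{PSSW}.

\begin{Example}\label{ex:affine}
Let $Y=\{-2,2\}$ and let $T_x\phi$ be the affine interpolant of $\phi$. Put $\Delta=\phi(2)-\phi(-2)$ and $P_x^\pm\phi=T_x\phi\pm x|\Delta|/4$. On each of the half-planes $\Delta\ge0$ and $\Delta\le0$, the map $P_x^\pm$ equals $T_0$ or $T_{2x}$. Both have nonnegative weights, which gives J3. The other properties are clear. Hence a function $f$ that is affine in each variable is, on $Q_n$, an average of sign-stable functions with values in $f(2Q_n)$.
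\end{Example}

\begin{Example}
Let $H$ be an $N\times N$ Hadamard matrix and $f(\vx,\vy)=N^{-3/2}\vx^TH\vy$ on $Q_{2N}$, so that $|f|\le1$. Each partial derivative ranges over $[-N^{-1/2},N^{-1/2}]$. The Jacobian construction therefore needs $c_i\ge N^{-1/2}$, and its enclosure has width $4\sum_ic_i\ge8\sqrt N$. Example \ref{ex:affine} gives width at most $8$ for every $N$.
\end{Example}

\subsection{A Dimension-Free Sufficient Condition}

\begin{thm}\label{thm:main}
(i) Suppose that $f:Q_n\times U\to\R$ has an $R$-extension with bounds $m\le M$, where $R\ge1+\sqrt2$. Then $f=2^{-n}\sum_\vs f_\vs$, where each $f_\vs$ is $\vs$-monotone in $\vx$, nondecreasing in $\vu$, and takes values in $[m,M]$. In particular,
\begin{align}\label{eq:main}
W(f)\le M-m.
\end{align}
(ii) For every $1<R<1+\sqrt2$, inequality \eqref{eq:main} fails for some $f$ with an $R$-extension, already for $n=1$ and $k=2$.
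\end{thm}

We will apply Lemma \ref{lem:tensor} on the circle $Y=\T$. Integrals over $\T$ are taken with respect to $d\theta/2\pi$. Let $T_x\phi=\int K_x\phi$, where $K_x$ is the Poisson kernel of the disc of radius $R$ at the real point $x$. With $c=\cos\theta$ and $b=2Rx/(R^2+x^2)$,
\begin{align}\label{eq:K}
K_x=\frac{\sqrt{1-b^2}}{1-bc},\quad
\frac{\partial K_x}{\partial b}=\frac{c-b}{\sqrt{1-b^2}\,(1-bc)^2}.
\end{align}
Since $b$ increases with $x\in[-1,1]$, the function $x\mapsto K_x(\theta)$ is unimodal: it first increases and then decreases, and either phase may be empty. An interior maximum occurs at $b=c$ and equals $(1-c^2)^{-1/2}$.

The next lemma says that the increments of the kernel can be given arbitrary signs without leaving the band between $-K_x$ and $K_x$. It is where the value $1+\sqrt2$ enters.

\begin{lem}\label{lem:signs}
Let $R=1+\sqrt2$, let $-1\le t_0\le\dots\le t_N\le1$, and let $s_1,\dots,s_N\in\{-1,1\}$. There exist $q_0,\dots,q_N\in C(\T)$ with $\int q_j=0$, $|q_j|\le K_{t_j}$ and
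\begin{align}
q_j-q_{j-1}=s_j(K_{t_j}-K_{t_{j-1}}),\quad 1\le j\le N.
\end{align}
\end{lem}

\begin{proof}
After adding points, we may assume $t_0=-1$ and $t_N=1$. For this $R$, the parameter $b$ ranges over $[-1/\sqrt2,1/\sqrt2]$. We use three facts.

(a) $K_x\le K_{-1}+K_1$. This is clear if $|c|\ge1/\sqrt2$, since $K_x$ is then monotone in $x$. Otherwise,
\[
K_x\le\frac1{\sqrt{1-c^2}}\le\sqrt2\le\frac{\sqrt2}{1-c^2/2}=K_{-1}+K_1.
\]

(b) If $x\le x'$, then $\sqrt{1+c^2}\,(K_{x'}-K_x)$ is nondecreasing in $c$. This follows by integrating \eqref{eq:K} in $b$, because
\[
\frac{\partial}{\partial c}\,\frac{\sqrt{1+c^2}\,(c-b)}{(1-bc)^2}
=\frac{(1-2b^2)+c^2(2-b^2)}{\sqrt{1+c^2}\,(1-bc)^3}\ge0.
\]

(c) $\int(K_{-1}-K_1)_+=1/2$. Indeed, $K_{-1}>K_1$ exactly on the half circle $c<0$. The integral of $K_x$ over it is $\frac12-\frac2\pi\arctan(x/R)$, and $\arctan(1/R)=\pi/8$.

Now put $d_j=K_{t_j}-K_{t_{j-1}}$ and
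\[
H_j^\pm=\sum_{i\le j,\ s_i=\pm1}d_i,\qquad A^\pm=(H_N^\pm)_-.
\]
By unimodality, at each $\theta$ all positive terms $d_j$ precede all negative ones. Hence
\begin{align}\label{eq:H}
H_j^\pm\ge\min(0,H_N^\pm)=-A^\pm,
\end{align}
and by (a),
\begin{align}\label{eq:A}
A^++A^-\le\sum\nolimits_j(d_j)_-=\max_jK_{t_j}-K_1\le K_{-1}.
\end{align}

We claim that $\int A^\pm\le1/2$. By (b), the set $S=\{H_N^+<0\}$ has the form $\{\theta:\cos\theta\in I\}$, where $I$ is an initial segment of $[-1,1]$. Each $d_j$ has integral zero and, again by (b), is first nonpositive and then nonnegative as $c$ increases. So $\int_Sd_j\le0$ for every $j$. Together with (c), this gives
\[
\int A^+=-\sum_{s_j=1}\int_Sd_j\le\int_S(K_{-1}-K_1)\le\frac12.
\]
The argument for $A^-$ is the same.

Consequently some convex combination $\alpha^+$ of $A^+$ and $K_{-1}-A^-$ has integral $1/2$. Put $\alpha^-=K_{-1}-\alpha^+$. By \eqref{eq:A}, $\alpha^\pm\ge A^\pm$. The two functions $\alpha^\pm+H_j^\pm$ are therefore nonnegative by \eqref{eq:H}. Each has integral $1/2$, and their sum is $K_{t_j}$. Their difference $q_j=(\alpha^++H_j^+)-(\alpha^-+H_j^-)$ has the required properties.
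\end{proof}

We now prove Theorem \ref{thm:main}.

\begin{proof}
(i) By restricting $F$, we may assume $R=1+\sqrt2$. We define a variation in which the function being measured may be changed along the way, at a cost. The device is similar to McShane's extension formula \cite{McShane}. For $\phi\in C(\T)$, let $V_x(\phi)$ be the supremum of
\begin{align}\label{eq:V}
\sum_{j=1}^N\big|(T_{t_j}-T_{t_{j-1}})\psi_j\big|-\sum_{j=0}^NT_{t_j}|\psi_{j+1}-\psi_j|
\end{align}
over all $N\ge0$, all $-1\le t_0\le\dots\le t_N=x$, and all $\psi_0,\dots,\psi_{N+1}\in C(\T)$ with $\psi_0$ constant and $\psi_{N+1}=\phi$.

Choose signs $s_j$ that realize the absolute values in the first sum, and take $q_j$ from Lemma \ref{lem:signs}. Since $\int q_0\psi_0=0$, summation by parts shows that the first sum equals
\[
\int q_N\phi-\sum_{j=0}^N\int q_j(\psi_{j+1}-\psi_j).
\]
As $|q_j|\le K_{t_j}$, the quantity \eqref{eq:V} is at most $T_x|\phi|$. The choice $N=0$, $\psi_0=0$ gives $V_x(\phi)\ge-T_x|\phi|$. So $V_x$ is finite and $V_x(0)=0$. Moreover, for $a\in\R$ and $x\le x'$,
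\begin{align}
V_x(\phi+a)&=V_x(\phi),\label{eq:V1}\\
|V_x(\phi)-V_x(\phi')|&\le T_x|\phi-\phi'|,\label{eq:V2}\\
V_{x'}(\phi)-V_x(\phi)&\ge|T_{x'}\phi-T_x\phi|.\label{eq:V3}
\end{align}
For \eqref{eq:V1}, add $a$ to every $\psi_j$. For \eqref{eq:V2}, note that $\phi$ occurs only in the last term of \eqref{eq:V}. For \eqref{eq:V3}, append $t_{N+1}=x'$ and $\psi_{N+2}=\phi$.

Put $P_x^\pm=T_x\pm V_x$. Then J1 holds, and J2, J3, J4 follow from \eqref{eq:V3}, \eqref{eq:V2}, \eqref{eq:V1}, respectively. For each $\vu$, apply Lemma \ref{lem:tensor} to
\begin{align}\label{eq:Phi}
\Phi(\theta_1,\dots,\theta_n)=\re F(Re^{\mathrm{i}\theta_1},\dots,Re^{\mathrm{i}\theta_n},\vu).
\end{align}
The Poisson formula gives $T_{x_n}\cdots T_{x_1}\Phi=f(\vx,\vu)$. Since $\Phi$ is nondecreasing in $\vu$, so is each $f_\vs$. This proves (i).

(ii) Choose $R<R'<1+\sqrt2$ and let $p(z)=\frac12+\frac2\pi\arctan(z/R')$. Then $0<\re p<1$ for $|z|\le R$, and $p(1)=1-p(-1)>3/4$. With $U=[0,1]^2$, the formula
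\[
F(z,u_1,u_2)=(1-p(z))\,u_1+p(z)\,u_2
\]
defines an $R$-extension, with bounds $0$ and $1$, of its restriction $f$ to $Q_1\times U$. Consider the linear functional
\begin{align*}
\lambda(h)=\sum_{u\in\{0,1\}}\big(&[h(-1,1,u)-h(-1,0,u)]\\[-2ex]
&+[h(1,u,1)-h(1,u,0)]\big).
\end{align*}
It is a sum of four differences, and $\lambda(f)=4p(1)>3$.

We claim that $\lambda(h)\le3\osc h$ for sign-stable $h$. If $h$ is nonincreasing in $u_1$ or $u_2$, two of the differences are nonpositive. Otherwise $h$ is nondecreasing along one of the sequences
\begin{align*}
&(-1,0,0),\ (-1,1,0),\ (1,1,0),\ (1,1,1);\\
&(1,0,0),\ (1,0,1),\ (-1,0,1),\ (-1,1,1).
\end{align*}
The first and last steps of that sequence are two of the four differences, and they add up to at most $\osc h$. This proves the claim. Summing over a splitting gives $W(f)\ge\lambda(f)/3>1$.
\end{proof}

\begin{coro}\label{coro:poly}
Every real polynomial $f$ of degree at most $d$, on a box of any dimension, has a splitting of width at most $\cot^d(\pi/16)\,\osc f$. Here $\cot(\pi/16)<5.03$.
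\end{coro}

\begin{proof}
Rescale the box to $Q_n$ and subtract a constant so that $|f|\le\frac12\osc f$. For $R=1+\sqrt2=\cot(\pi/8)$ we have $R+\sqrt{R^2+1}=\cot(\pi/16)$. Now combine Proposition \ref{prop:BW} and Theorem \ref{thm:main}.
\end{proof}

\subsection{Lipschitz Splittings and Embedding Systems}

Theorem \ref{thm:main} controls the enclosure over the whole box and asserts no continuity. For reachability one also wants a single decomposition function that gives small enclosures on all small boxes. This is available at a larger radius, where the classical Jordan decomposition, anchored at the center, is itself an order-preserving pair.

\begin{thm}\label{thm:lip}
Let $R>3$. Suppose that $f:Q_n\to\R$ has an $R$-extension $F$ with bounds $m\le M$, and that $\re F$ is $L$-Lipschitz on $D_R^n$. Then $f=2^{-n}\sum_\vs f_\vs$, where each $f_\vs$ is $\vs$-monotone, takes values in $[m,M]$, and is $C_RL$-Lipschitz, with
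\[
C_R=\frac{4R(R+1)}{(R-1)(R-3)}.
\]
\end{thm}

\begin{proof}
Define
\begin{align}
P_x^\pm\phi=T_x\phi\pm\int_0^x\Big|\frac{d}{dt}T_t\phi\Big|\,dt.
\end{align}
Properties J1, J2 and J4 are clear. For measurable $s:[-1,1]\to[0,2]$, put
\[
w_{x,s}=1+\int_0^xs(t)\,\partial_tK_t\,dt,
\]
a function on $\T$ with integral $1$. For $x\ge0$, the numbers $P_x^+\phi$ and $P_x^-\phi$ are the maximum and the minimum over $s$ of $\int w_{x,s}\phi$. For $x\le0$, maximum and minimum are exchanged. Thus J3 follows once we show
\begin{align}\label{eq:w}
w_{x,s}\ge\frac{R-3}{R+1}.
\end{align}

By the symmetry $(x,c)\mapsto(-x,-c)$, assume $x\ge0$, and let $\tau=x/R<1/3$. Unimodality gives $w_{x,s}\ge1-2e$, where $e=\max_{0\le t\le x}K_t-K_x$. If $c\ge b$, then $e=0$. If $c\le0$, then $e=1-K_x\le2\tau/(1+\tau)$. If $0<c<b$, then
\[
e\le\frac1{\sqrt{1-b^2}}-\sqrt{1-b^2}=\frac{4\tau^2}{1-\tau^4}\le\frac{2\tau}{1+\tau},
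\]
since $2\tau\le1-\tau$. In all cases $e\le2/(R+1)$, which proves \eqref{eq:w}. Lemma \ref{lem:tensor}, applied to \eqref{eq:Phi}, now gives everything except the Lipschitz bound.

The map $G_{x,s}(\theta)=\int_0^\theta w_{x,s}(\vartheta)\,d\vartheta$ is an increasing bijection of $[0,2\pi]$, and $\int w_{x,s}\phi=\int\phi\circ G_{x,s}^{-1}$. From $K_t=1+2\sum_{j\ge1}(t/R)^j\cos j\theta$ we get
\[
|G_{x,s}-G_{x',s}|\le\frac{4}{R-1}|x-x'|.
\]
By \eqref{eq:w}, the inverse maps differ by at most $C_R|x-x'|/R$. Taking the maximum or minimum over $s$ yields the following comparison. Let $xx'\ge0$ and $\delta\ge C_R|x-x'|/R$. If $\phi(\theta)\le\phi'(\theta')+a$ whenever $|\theta-\theta'|\le\delta$, then $P_x^\pm\phi\le P_{x'}^\pm\phi'+a$.

Now let $x_ix_i'\ge0$ for all $i$, and put $\delta=C_R\|\vx-\vx'\|/R$. Let $\Phi_i$ and $\Phi_i'$ be the results of the first $i$ steps of \eqref{eq:fs} at $\vx$ and $\vx'$. We claim that $\Phi_i\le\Phi_i'+LR\delta$ whenever their arguments differ by at most $\delta$ in each coordinate. For $i=0$ this is the hypothesis on $F$, and the comparison gives the induction step. The case $i=n$ reads
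\[
f_\vs(\vx)\le f_\vs(\vx')+C_RL\|\vx-\vx'\|.
\]
For general $\vx,\vx'$, cut the segment between them at the coordinate hyperplanes and add the estimates.
\end{proof}

\begin{coro}
Let $f:Q_n\to\R^n$ be an $L$-Lipschitz polynomial vector field of degree $d\ge1$, and let $\kappa=15(5+\sqrt{26})^{d-1}$. Then $f$ has a $\kappa L$-Lipschitz decomposition function $g$ with components of the form \eqref{eq:g}. As long as they remain in $Q_n\times Q_n$, solutions of the embedding system $\dot\vx=g(\vx,\vy)$, $\dot\vy=g(\vy,\vx)$ are unique and satisfy
\[
\|\vx(t)-\vy(t)\|\le e^{\kappa Lt}\|\vx(0)-\vy(0)\|,\quad t\ge0.
\]
\end{coro}

\begin{proof}
Let $\vw\in\mathbb{C}^n$ with $\|\vw\|\le1$. The polynomial $\sum_jw_j\partial_jf_i$ has degree at most $d-1$ and modulus at most $L$ on $Q_n$. By Proposition \ref{prop:BW}, $f_i$ is $(5+\sqrt{26})^{d-1}L$-Lipschitz on $D_5^n$. Apply Theorem \ref{thm:lip} with $C_5=15$, and note that the maps $\vv_\vs$ are $1$-Lipschitz. Gr\"onwall's inequality gives the last assertion.
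\end{proof}

\subsection{On the Role of the Degree and the Radius}

For a polynomial in one variable, the Jordan decomposition loses a factor of at most $d$. We now show that a bound valid in all dimensions must be exponential in $d$. We also show that analyticity on a slightly larger polydisc is not enough, even without inputs and with any constant allowed in \eqref{eq:main}.

\begin{thm}\label{thm:lower}
(i) For each $d\ge1$ there is a polynomial $f_d$ of degree $d$ on $Q_{2^d-1}$ with
\[
W(f_d)\ge(35/34)^{(d-1)/2}\osc f_d.
\]
(ii) There is $R_0>1$ such that, for $1<R<R_0$, $W$ is unbounded on the set of functions $f:Q_n\to\R$, $n\ge1$, that have an $R$-extension with bounds $-1$ and $1$.
\end{thm}

\begin{proof}
(i) Let $f_1(x)=x$ and, with disjoint groups of variables $\vy$ and $\vz$,
\begin{align}\label{eq:tree}
f_{d+1}(x,\vy,\vz)=\tfrac{1-x}2f_d(\vy)+\tfrac{1+x}2f_d(\vz).
\end{align}
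Then $|f_d|\le1$ on the cube and $\osc f_d=2$. We use only the vertices of the cube. Expectations, variances and $\|\cdot\|_2$ refer to the uniform distribution on them. At the vertices $f_d=\pm1$, and $\mathbb{E}f_d=0$.

Let $\beta_d$ be the least constant such that $|\mathbb{E}hf_d|\le\beta_d\|h\|_2$ for all nonnegative sign-stable $h$. Then $\beta_1=1/\sqrt2$. For any sign-stable $h$, the functions $(h-\mathbb{E}h)_\pm$ are nonnegative and sign-stable, so
\begin{align}\label{eq:var}
|\mathbb{E}hf_d|\le\beta_d\sqrt{2\Var h}\le\beta_d\osc h/\sqrt2.
\end{align}

Let $h(x,\vy,\vz)$ be nonnegative and sign-stable, and let $h_0$ and $h_1$ be its restrictions to $x=-1$ and $x=1$. By the symmetry of \eqref{eq:tree}, assume $h_0\le h_1$. The partial averages $a(\vy)=\mathbb{E}_{\vz}h_0$ and $b(\vz)=\mathbb{E}_{\vy}h_1$ are nonnegative and sign-stable. With $s=\|a\|_2$ and $t=\min(\|b\|_2,\sqrt{2\Var b})$,
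\[
|\mathbb{E}hf_{d+1}|=\tfrac12|\mathbb{E}af_d+\mathbb{E}bf_d|\le\beta_d\,\frac{s+t}2.
\]
Clearly $\|h_0\|_2^2\ge s^2$ and $\|h_1\|_2^2\ge t^2$. Functions of $\vy$ are orthogonal to mean-zero functions of $\vz$, and $\mathbb{E}_{\vz}h_1\ge a\ge0$. Hence also
\[
\|h_1\|_2^2\ge\|\mathbb{E}_{\vz}h_1\|_2^2+\Var b\ge s^2+t^2/2.
\]
Average the two bounds on $\|h_1\|_2^2$ with weights $3/4$ and $1/4$, and apply the Cauchy--Schwarz inequality:
\[
2\|h\|_2^2\ge\tfrac54s^2+\tfrac78t^2\ge\tfrac{35}{68}(s+t)^2.
\]
It follows that $\beta_{d+1}\le\sqrt{34/35}\,\beta_d$. For a splitting $f_d=\sum_jh_j$, inequality \eqref{eq:var} now gives
\[
1=\mathbb{E}f_d^2\le\tfrac12(34/35)^{(d-1)/2}\sum\nolimits_j\osc h_j.
\]

(ii) Let $E=\{w\in\mathbb{C}:|1-w|+|1+w|<2.02\}$. By \eqref{eq:tree}, $|f_d|\le1.01^d$ when all variables lie in $E$. Let $\psi$ map the unit disc conformally onto $E$, with $\psi(0)=0$ and $\psi'(0)>0$. By the symmetries of $E$, the map $\psi$ is odd, is real on the real axis, and satisfies $\psi(1/R_0)=1$ for some $R_0>1$. For $R<R_0$, the function
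\[
F(\vz)=1.01^{-d}f_d\big(\psi(z_1/R_0),\dots,\psi(z_{2^d-1}/R_0)\big)
\]
is an $R$-extension, with bounds $\pm1$, of its restriction to the cube. At the vertices it equals $1.01^{-d}f_d$. The proof of (i) used only vertex values, and $\sqrt{35/34}>1.01$. So the widths tend to infinity with $d$.
\end{proof}

\subsection{On the Number of Orthants}

The splittings above use all $2^n$ orthants. Far fewer are needed, but their number cannot be kept bounded.

\begin{thm}\label{thm:number}
(i) Let $n\ge2$, and suppose that $f:Q_n\to\R$ has a $(1+\sqrt2)$-extension with bounds $m\le M$. Then $f$ has a splitting of width at most $2(M-m)$ with $O(n^7\log n)$ summands. The implied constant is absolute.

(ii) For every integer $r\ge1$ there is $c_r>0$ with the following property. For all large $n$, there is a quadratic polynomial $f$ on $Q_n$ with $\osc f\le1$ such that every splitting of $f$ that uses at most $r$ orthants has width at least $c_r\log n$.
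\end{thm}

\begin{proof}
Part (i) is a sampling argument, given in the Appendix. Part (ii) adapts the Hilbert matrix example for triangular truncation \cite{KP}.

Let $B=2^r+1$ and $N=\lfloor n/B\rfloor$. Arrange $BN$ of the variables as $x_{a,i}$, with $1\le a\le B$ and $1\le i\le N$, and put
\[
f(\vx)=\frac1N\sum_{a<b}\sum_{i\ne j}\frac{x_{a,i}\,x_{b,j}}{i-j}.
\]
Hilbert's inequality gives $|f|\le\pi\binom B2$ on $Q_n$.

Fix a splitting with $r$ orthants, and color each variable by its $r$ signs. For each $i$, two of the variables $x_{1,i},\dots,x_{B,i}$ have the same color. So there are $a<b$ and indices $i_1<\dots<i_s$ such that all $x_{a,i_p}$ and $x_{b,i_p}$ have one color, where $s\ge\delta N$ and $\delta^{-1}=2^r\binom B2$.

Start at the origin and raise $x_{a,i_1},x_{b,i_1},x_{a,i_2},x_{b,i_2},\dots$ to $1$, in this order. Every summand is monotone along this path, so the width is at least the variation of $f$ along it. Counting only the steps in the variables $x_{a,i_p}$, this variation is at least
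\[
\frac1N\sum_{l=1}^{s-1}\sum_{p=1}^{s-l}\frac1{i_{p+l}-i_p}
\ge\sum_{l\le s/2}\frac{(s-l)^2}{lN^2}\ge\frac{\delta^2}4\log\frac{\delta N}2.
\]
Here we used $\sum_p(i_{p+l}-i_p)\le lN$ and the Cauchy--Schwarz inequality. Dividing $f$ by $2\pi\binom B2$ completes the proof.
\end{proof}

We close with two remarks on these results. First, by Remark \ref{rem:two}, the case $r=2$ of Theorem \ref{thm:number}(ii) covers both constructions of \cite{YMO}. It also covers the optimal two-term splitting of \cite{FKA}, even when the orthant is chosen to suit $f$. None of them satisfies a bound like Corollary \ref{coro:poly}.

Second, a direct evaluation of \eqref{eq:fs} takes time exponential in $n$. The results therefore describe what a model built from sign-stable parts can achieve. They do not show how to find or represent such a model efficiently.

\section{Conclusion}

We studied decomposition functions obtained by adding sign-stable functions. For polynomials of degree $d$ on a box, the worst-case conservatism of the best such sum, taken over all dimensions, lies between $(35/34)^{(d-1)/2}$ and $\cot^d(\pi/16)$. With a bounded number of orthants it is infinite already for $d=2$. The upper bound comes from an order-preserving Jordan decomposition, which can be applied one variable at a time. The exact exponential rate remains open. So does the critical radius for a dimension-free bound without inputs, which our results place in $(1,1+\sqrt2]$.

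\section*{Appendix}

We first prove Proposition \ref{prop:BW}.

\begin{proof}
Let $\rho=R+\sqrt{R^2+1}$. As $a$ ranges over the closed unit disc, $\frac12(a\rho+\bar a/\rho)$ fills an ellipse with minor semi-axis $R$. Given $\vz\in D_R^n$, we can therefore choose $|a_i|\le1$ so that $\gamma_i(\zeta)=\frac12(a_i\zeta+\bar a_i/\zeta)$ satisfies $\gamma_i(\rho)=z_i$. For $|\zeta|=1$ we have $\boldsymbol{\gamma}(\zeta)\in Q_n$. The function $\zeta^{-d}p(\boldsymbol{\gamma}(\zeta))$ is a polynomial in $1/\zeta$, so its modulus at $\zeta=\rho$ is at most $1$ by the maximum principle.
\end{proof}

Next we prove Theorem \ref{thm:number}(i). We smooth the parts, sample them, and remove the remaining error by a linear offset as in \cite{YMO}.

\begin{proof}
The case $m=M$ is trivial, so normalize to $m=-1$ and $M=1$. Take $f_\vs$ from Theorem \ref{thm:main}. Monotone functions on a box are continuous almost everywhere \cite{CC}, so each $f_\vs$ is Lebesgue measurable. Fix a smooth probability density $\eta$ on $\R$ supported in $[-1,1]$. For $0<\delta<1$, put
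\[
Sh(\vx)=\int_{Q_n}h\big((1-\delta)\vx+\delta\vw\big)\prod\nolimits_i\eta(w_i)\,d\vw.
\]
Each $Sf_\vs$ is smooth, $\vs$-monotone and bounded by $1$.

There is an absolute constant $C\ge1$ such that, on $Q_n$,
\begin{gather*}
|\partial_if|\le C,\qquad|\partial_i\partial_jf|\le C,\\
|\partial_iSf_\vs|\le C/\delta,\qquad|\partial_i\partial_jSf_\vs|\le C/\delta^2.
\end{gather*}
Indeed, $f$ and $Sf_\vs$ are integrals of functions bounded by $1$ against product kernels, and at most two factors of the kernel are differentiated. Since $\partial_iSf=(1-\delta)S\partial_if$, we get $|\partial_i(f-Sf)|\le3Cn\delta$. Choose $\delta=1/(6Cn^2)$, so that this bound is $1/(2n)$.

Let $h$ be the average of $Sf_{\vs_j}$ over $N$ independent uniformly random orthants $\vs_j$. Its expectation is $Sf$. By Hoeffding's inequality, at a fixed point,
\[
\Pr\Big(|\partial_i(h-Sf)|>\frac1{4n}\Big)\le2\exp\Big(-\frac{N\delta^2}{32C^2n^2}\Big).
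\]
The function $\partial_i(h-Sf)$ is $2Cn\delta^{-2}$-Lipschitz. Take a $\delta^2/(8Cn^2)$-net of $Q_n$ with $e^{O(n\log n)}$ points. A union bound over the net and over $i$ shows that, for some $N=O(n^7\log n)$, there is a sample with $|\partial_i(h-Sf)|\le1/(2n)$ on $Q_n$ for all $i$.

For this sample, $e=f-h$ satisfies $|\partial_ie|\le1/n$. Let $\ell(\vx)=\frac1n\sum_ix_i$. Then $(e+\ell)/2$ is nondecreasing, $(e-\ell)/2$ is nonincreasing, and their oscillations add up to $2$. The $N$ summands of $h$ contribute at most $2$ more. The total width is at most $4=2(M-m)$.
\end{proof}

\end{document}
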